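\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the sharp order of differentiability of proximal operators of affine-constrained spectral regularizers}
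\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal mapping of the nuclear norm under $k$ affine constraints, together with the projection onto a slice of codimension $k$ of the positive semidefinite cone. Neither constraint nondegeneracy nor strict complementarity is assumed. We prove that these mappings agree with their first-order expansions up to $O(\|H\|^{1+p_k})$, where $p_k=1/(2^{k+2}-3)$, for matrices of any order $n$. The exponent is sharp for every $k\ge1$. The B-subdifferential has no such dimension-free accuracy: with two constraints, its exponent can be $1/(n-2)$ or worse. We construct an explicit damped Jacobian, with the usual low-rank structure, that attains the exponent $p_k$. It yields a globally convergent Newton method of Q-order $1+p_k$ for proximal point subproblems, however degenerate the constraints are.
\end{abstract}

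\section{Introduction}

Given a surjective linear map $\cB:\R^{n_1\times n_2}\to\R^k$ and a vector $c\in\R^k$, let
\[
q_{\cB,c}(Z):=\|Z\|_*+\delta_{\cB,c}(Z),
\]
where $\|\cdot\|_*$ is the nuclear norm and $\delta_{\cB,c}$ is the indicator function of $\{Z\mid\cB Z=c\}$. This regularizer enters problems of the form
\begin{equation}\label{eq:problem}
\min_Z\ \{f(\cA Z)+\lambda q_{\cB,c}(Z)\},
\end{equation}
with a convex loss $f$, a linear map $\cA$ and $\lambda>0$. Its counterpart for symmetric matrices is the indicator function of a slice
\begin{equation}\label{eq:K}
K=\{Z\in\Sn_+\mid\cB Z=c\}
\end{equation}
of the positive semidefinite cone. Structured low-rank estimation \cite{FPST} and nearest correlation matrix problems \cite{QS} are typical applications.

Li, Lin and Toh \cite{LLT} treated the vector version of \eqref{eq:problem}, with the $\ell_1$ norm and one constraint. They kept the constraint inside the proximal mapping, showed that its Jacobians are rank-one modifications of the unconstrained ones, and built a fast semismooth Newton method on this fact. Hou et al.\ \cite{HTTW} later studied how to evaluate affine-constrained proximal mappings of general functions. For polyhedral sets, degeneracy of the constraints is well understood. The projection is piecewise affine, and the computable Jacobian of Han and Sun \cite{HS,LST} linearizes it locally without error; see \cite{DFL26} for recent developments.

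For matrices the linearization error is not zero, and its size governs the speed of Newton's method. Let $\Pi_K$ be the projection onto \eqref{eq:K}. Two estimates are of interest as $H\to0$:
\begin{align}
\Pi_K(\bar X+H)-\Pi_K(\bar X)-\Pi_K'(\bar X;H)&=O(\|H\|^{1+p}),\label{eq:expansion}\\
\Pi_K(\bar X+H)-\Pi_K(\bar X)-\cJ H&=O(\|H\|^{1+p}).\label{eq:newton}
\end{align}
The first is the basic statement of sensitivity analysis. The second is what an algorithm needs, with a linear operator $\cJ$ that can be formed at $\bar X+H$. If it holds for all $\cJ\in\partial_B\Pi_K(\bar X+H)$, then $\Pi_K$ is called $p$-order semismooth at $\bar X$.

Both estimates hold with $p=1$ when there are no constraints \cite{SS}, and under constraint nondegeneracy \cite{MSZ}. Much less is known in general. The directional derivative exists by the work of Bonnans, Cominetti and Shapiro \cite{BCS}. Bolte, Daniilidis and Lewis \cite{BDL} give an unspecified exponent $p>0$ that depends on the data. Chen, Ma and Sun \cite{CMS} showed that no order of semismoothness is valid for all slices. In their examples both $n$ and $k$ grow, and they ask for positive results in terms of the dimension. For the approach of \cite{LLT}, the relevant regime is that of few constraints and very large $n$.

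We determine what happens in this regime. Put
\[
p_k:=\frac1{2^{k+2}-3},\qquad\text{so that}\qquad p_1=\tfrac15,\quad p_2=\tfrac1{13},\quad p_3=\tfrac1{29},\quad\dots
\]
\begin{itemize}[leftmargin=2em]
\item The expansion \eqref{eq:expansion} holds with $p=p_k$ for every slice with $k$ constraints, at every point (Theorem~\ref{thm:expansion}). It can fail for every larger $p$ as soon as $n\ge k+3$ (Theorem~\ref{thm:sharp}).
\item No choice of $\cJ$ from the B-subdifferential or the Clarke Jacobian gives \eqref{eq:newton} with an exponent independent of $n$, even for $k=2$ (Theorem~\ref{thm:two}).
\item An explicit damped Jacobian gives \eqref{eq:newton} with $p=p_k$ (Theorem~\ref{thm:damped}). It requires only an upper estimate of $\|H\|$ of the right order, which Newton's method supplies (Theorem~\ref{thm:ssn}).
\end{itemize}
All three statements also hold for $\Prox_{\lambda q_{\cB,c}}$. Regardless of $k$, the two positive results for $\Pi_K$ hold with $p=2^{-n}$, and with $p=1/2$ under strict complementarity.

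The closest earlier work, besides \cite{CMS}, is Sturm's error bound for linear matrix inequalities \cite{Sturm}, which rests on facial reduction \cite{BW}. Combined with a comparison of variational inequalities, it gives the exponent $2^{-k-2}$. The sharp exponent needs two further steps. We show that the error bound improves unless the constraints form a rigid chain. For chains, we show that the scales of the multipliers obey a product identity, and this identity produces the number $2^{k+2}-3$.

Section~\ref{sec:prox} reduces the nuclear norm to the semidefinite cone. Section~\ref{sec:expansion} proves the expansion, and Section~\ref{sec:jac} constructs the damped Jacobian. Section~\ref{sec:alg} applies it to \eqref{eq:problem}, Section~\ref{sec:examples} contains the extremal examples, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation.} Matrices carry the Frobenius norm and inner product. We write $\Pi_+$ for the projection onto $\Sn_+$, $Z^\dagger$ for the pseudoinverse and $\rge$ for the range. Projectors are orthogonal. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

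\section{Computation of the proximal mapping}\label{sec:prox}

We assume that $k\ge1$, that $\cB:\Sn\to\R^k$ is surjective, and that $K$ contains a positive definite matrix $Z^\circ$. This loses no generality. If $P$ projects onto the range of an element of $K$ of maximal rank, then $\Pi_K(X)=\Pi_K(PXP)$. We may therefore pass to the smaller cone and delete redundant constraints. If no constraint remains, \cite{SS} applies.

By the Karush--Kuhn--Tucker conditions, for each $X$ there is a \emph{multiplier} $w\in\R^k$ such that
\begin{equation}\label{eq:kkt}
X-\cB^*w=Z-S,\qquad Z,S\succeq0,\qquad ZS=0,\qquad\cB Z=c.
\end{equation}
Conversely, \eqref{eq:kkt} implies $Z=\Pi_+(X-\cB^*w)=\Pi_K(X)$. We call $S$ a \emph{slack} at $X$. Since $\ip{S}{Z^\circ}=\ip{Z-X}{Z^\circ-Z}$, slacks and multipliers are bounded when $X$ is bounded. They need not be unique.

The following standard dilation transfers results between the two regularizers without changing $k$.

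\begin{proposition}\label{prop:reduction}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Given $q_{\cB,c}$ on $\R^{n_1\times n_2}$, let $\cW X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and $\widetilde K=\{Y\succeq0\mid\cB\cW^*Y=c\}$. Then $\widetilde K$ contains a positive definite matrix, and
\[
\Prox_{\lambda q_{\cB,c}}(X)=\cW^*\,\Pi_{\widetilde K}(\cW X-\lambda I).
\]
\item Given \eqref{eq:K}, extend $\cB$ by zero on skew-symmetric matrices. If $X\in\Sn$ has a slack $S\preceq2\lambda I$, then $\Prox_{\lambda q_{\cB,c}}(X+\lambda I)=\Pi_K(X)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\Prox_{\lambda q_{\cB,c}}(X)=\Prox_{\lambda\|\cdot\|_*}(X-\cB^*w)$ for any $w$ that makes the right-hand side feasible. A singular value decomposition shows that $\Prox_{\lambda\|\cdot\|_*}(Y)=\cW^*\Pi_+(\cW Y-\lambda I)$. Together with $\cW^*I=0$ and \eqref{eq:kkt}, this gives (a). Part (b) follows because $\Prox_{\lambda\|\cdot\|_*}(Y+\lambda I)=\Pi_+(Y)$ for symmetric $Y\succeq-2\lambda I$.
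\end{proof}

From now on we work with $\Pi_K$.

\section{First-order expansion of the proximal mapping}\label{sec:expansion}

Fix $\bar X\in\Sn$. Let $\bar Z=\Pi_K(\bar X)$, and let $\Sigma$ be the compact convex set of slacks at $\bar X$. \emph{Strict complementarity} means that $\bar Z+T\succ0$ for some $T\in\Sigma$. We call $p>0$ \emph{admissible} at $\bar X$ if
\[
p\le\max\{p_k,2^{-n}\},\qquad\text{or}\qquad p\le\tfrac12\ \text{ and strict complementarity holds}.
\]
We will often use the inequality $2p_k\le2^{-k}$.

Throughout Sections~\ref{sec:expansion} and~\ref{sec:jac}, $\eps>0$ is sufficiently small, $\|H\|\le\eps$, and $(Z,S,w)$ is any solution of \eqref{eq:kkt} at $X=\bar X+H$. Implied constants depend only on $\cB$, $c$, $\bar X$ and $p$. Put
\[
D=Z-\bar Z,\qquad E=H-D,\qquad N=\bar Z-\bar X+\cB^*w=S+E.
\]
Both $\Pi_K$ and $I-\Pi_K$ are nonexpansive, so $\|D\|\le\eps$ and $\|E\|\le\eps$. Let $\bar w$ be the multiplier at $\bar X$ nearest to $w$, let $\bar S\in\Sigma$ be its slack, and put $\theta=w-\bar w$. Then $N=\bar S+\cB^*\theta$.

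\subsection{H\"older stability of the dual multiplier}

The next lemma is Sturm's error bound \cite{Sturm}. We include a proof of the form that we need.

\begin{lemma}\label{lem:sturm}
Let the affine subspace $\mathcal V\subseteq\Sn$ meet $\Sn_+$. Put $d=0$ if $\mathcal V$ contains a positive definite matrix, and $d=\min\{n-1,\dim\mathcal V\}$ otherwise. If $Y$ is bounded and lies within $O(\eps)$ of both $\mathcal V$ and $\Sn_+$, then $\dist(Y,\mathcal V\cap\Sn_+)\lesssim\eps^{2^{-d}}$.
\end{lemma}
\begin{proof}
If $\mathcal V$ contains $Y^\circ\succ0$, project $Y$ onto $\mathcal V$ and move a fraction $O(\eps)$ of the way to $Y^\circ$. Otherwise, separation gives a nonzero $W\succeq0$ orthogonal to all of $\mathcal V$, and $\ip{W}{\Pi_+(Y)}\lesssim\eps$. If $W\succ0$, then $\|Y\|\lesssim\eps$ and $\mathcal V\cap\Sn_+=\{0\}$, so we are done.

In the remaining case we use induction on $n$. The space $\mathcal F=\{Y'\in\Sn\mid WY'=0\}$ is a space of symmetric matrices of smaller order, and it contains $\mathcal V\cap\Sn_+$. If $\mathcal V\subseteq\mathcal F$, projecting $Y$ onto $\mathcal F$ costs $O(\eps)$, and $d$ does not increase. If not, the projection costs $O(\sqrt\eps)$, and the result lies within $O(\sqrt\eps)$ of $\mathcal V\cap\mathcal F$. In that case $\dim(\mathcal V\cap\mathcal F)<\dim\mathcal V$, so $d$ decreases.
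\end{proof}

\begin{proposition}\label{prop:dual}
If $p$ is admissible, then $\|\theta\|\lesssim\eps^{2p}$.
\end{proposition}
\begin{proof}
Let $\mathcal V=\{T\in\bar Z-\bar X+\rge\cB^*\mid T\bar Z=0\}$. Then $\dim\mathcal V\le k$ and $\Sigma=\mathcal V\cap\Sn_+$. Since $N\bar Z=E\bar Z-SD=O(\eps)$, the matrix $N$ lies within $O(\eps)$ of $\mathcal V$. It also lies within $\eps$ of $S\succeq0$. Lemma~\ref{lem:sturm} and the injectivity of $\cB^*$ give $\|\theta\|\lesssim\eps^{2^{-d}}$ with $d=\min\{k,n-1\}$. Under strict complementarity, apply the lemma on $\ker\bar Z$, where $d=0$.
\end{proof}

\subsection{Distance to the critical cone}

Let $\bar P$ and $\bar Q$ project onto $\rge\bar Z$ and $\ker\bar Z$. Put $\cT=\{G\in\Sn\mid\bar QG\bar Q=0\}$, so that $\cT^\perp=\{M\mid M\bar Z=0\}$. The matrices near $\bar Z$ that have the same rank as $\bar Z$ are parametrized by small $G\in\cT$. In block form they are
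\begin{equation}\label{eq:Psi}
\Psi(G)=\begin{pmatrix}\bar Z_{11}+G_{11}&G_{12}\\G_{21}&G_{21}(\bar Z_{11}+G_{11})^{-1}G_{12}\end{pmatrix}
=\bar Z+G+\bar QG\bar Z^\dagger G\bar Q+O(\|G\|^3),
\end{equation}
and they are positive semidefinite.

Write $Z=\sum_iz_iv_iv_i^\top$ and $S=\sum_is_iv_iv_i^\top$ in a common orthonormal eigenbasis, and define
\begin{equation}\label{eq:index}
\alpha=\{i\mid z_i>\eps\},\qquad\beta=\{i\mid z_i\le\eps\}.
\end{equation}
Split $Z=Z_\alpha+Z_\beta$ accordingly. By Weyl's inequality, $|\alpha|=\rank\bar Z$ and $z_i\gtrsim1$ for $i\in\alpha$. For $i\in\beta$ we have $\bar Zv_i=z_iv_i-Dv_i$, and therefore
\begin{equation}\label{eq:Pv}
\|\bar Pv_i\|\lesssim\eps\qquad(i\in\beta).
\end{equation}
Hence $Z_\alpha=\Psi(G)$ for some $G\in\cT$ with $\|G\|\lesssim\eps$. With $C=\bar QZ_\beta\bar Q$, we obtain
\begin{equation}\label{eq:split}
Z=\Psi(G)+Z_\beta,\qquad Z_\beta=C+O(\eps^2),\qquad D=G+C+O(\eps^2).
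\end{equation}

Define
\[
\cD=\operatorname{span}\Sigma+(\rge\cB^*\cap\cT^\perp),\qquad\cL=\Sn_+\cap\cT^\perp\cap\cD^\perp,\qquad\cC=(\cT+\cL)\cap\ker\cB.
\]
The cone $\cC$ is the critical cone at $\bar X$. Any two slacks differ by an element of $\rge\cB^*\cap\cT^\perp$, so $\dim\cD\le k+1$. For each fixed $M\in\cD$,
\begin{equation}\label{eq:almost}
\ip{M}{C}=O(\eps^2).
\end{equation}
For $M\in\rge\cB^*\cap\cT^\perp$, this follows from \eqref{eq:split} and $\cB D=0$. For $M\in\Sigma$, it follows from
\[
0\le\ip MC\le\ip MZ+\ip S{\bar Z}=\ip{M-S}{D}=\ip ED\le\eps^2 .
\]

We now fix a facial reduction of $\cD$, independent of $H$. Start with $Q_0=\bar Q$. As long as some $M_j\in\cD$ satisfies $0\ne Q_jM_jQ_j\succeq0$, let $P_j$ project onto the range of $Q_jM_jQ_j$, and put $Q_{j+1}=Q_j-P_j$. Since $Q_jM_iQ_j=0$ for $i<j$, the matrices $M_j$ are linearly independent. The process therefore stops with $M_0,\dots,M_{d-1}$ for some $d\le k+1$. Put $P_d=Q_d$. We call $\bar X$ a \emph{chain point} if
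\begin{equation}\label{eq:chain}
d=k+1\qquad\text{and}\qquad P_{j-1}M_jP_{k+1}\ne0\quad\text{for }j=1,\dots,k.
\end{equation}
The position of such off-diagonal blocks also governs the size of feasible points of semidefinite programs, as Pataki and Touzov \cite{PT} showed.

Let $\rho=\dist(C,\cL)$ and $\widehat C=C/\eps$. Put $\sigma_{-1}=0$ and $\sigma_j=\tr\big((P_0+\dots+P_j)\widehat C\big)$.

\begin{proposition}\label{prop:gap}
We have $\sigma_j\lesssim\eps^{2^{-j}}$ for $0\le j<d$, and $\rho\lesssim\eps^{1+2^{-k-1}}$. If $p$ is admissible, then $\rho\lesssim\eps^{1+2p}$, except possibly when $\bar X$ is a chain point and $p\le p_k$.
\end{proposition}
\begin{proof}
The matrix $\widehat C$ is bounded and positive semidefinite, so $\|\widehat C-Q_j\widehat CQ_j\|\lesssim\sqrt{\sigma_{j-1}}$. Also $\tr(P_j\widehat C)\lesssim\ip{M_j}{Q_j\widehat CQ_j}$. By \eqref{eq:almost},
\begin{equation}\label{eq:recursion}
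\sigma_j\lesssim\eps+\sqrt{\sigma_{j-1}},
\end{equation}
and hence $\sigma_j\lesssim\eps^{2^{-j}}$. Since the process has stopped, separation shows that $\cL$ contains a matrix with range $\rge Q_d$. Lemma~\ref{lem:sturm}, applied on $\rge Q_d$ to $Q_d\widehat CQ_d$, gives
\begin{equation}\label{eq:rho}
\rho/\eps\lesssim\eps+\sqrt{\sigma_{d-1}}\lesssim\eps^{2^{-d}}.
\end{equation}
This proves the first sentence.

Lemma~\ref{lem:sturm} also gives $\rho/\eps\lesssim\eps^{2^{1-n}}$, which settles the case $p\le2^{-n}$. Under strict complementarity, \eqref{eq:almost} gives $\rho\le\|C\|\lesssim\eps^2$. Now let $p\le p_k$. If $d\le k$, then \eqref{eq:rho} suffices.

It remains to consider $d=k+1$ with $P_{j-1}M_jP_{k+1}=0$ for some $j\in\{1,\dots,k\}$. Expanding $\ip{M_j}{\widehat C}=O(\eps)$ into blocks improves \eqref{eq:recursion} at this index:
\[
\sigma_j\lesssim\eps+\sqrt{\sigma_{j-2}}+\sqrt{\sigma_{j-1}\sigma_k}\lesssim\eps^{2^{1-j}}+\eps^{2^{-j}}\sqrt{\sigma_k}.
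\]
Apply \eqref{eq:recursion} another $k-j$ times. Since $j\ge1$ and $\sigma_k\lesssim1$, we get
\[
\sigma_k\lesssim\eps^{2^{1-k}}+(\eps\sigma_k)^{2^{-k}},\qquad\text{and so}\qquad\sigma_k\lesssim\eps^{1/(2^k-1)}.
\]
By \eqref{eq:rho}, $\rho/\eps\lesssim\eps^{1/(2^{k+1}-2)}\le\eps^{2p_k}$.
\end{proof}

\subsection{Comparison with the directional derivative}

Define
\begin{equation}\label{eq:Phi}
\kappa(Y)=\max_{T\in\Sigma}\ip{T}{Y\bar Z^\dagger Y},\qquad
\Phi(H)=\underset{Y\in\cC}{\arg\min}\Big\{\tfrac12\|Y-H\|^2+\kappa(Y)\Big\}.
\end{equation}
The function $\kappa$ is convex and homogeneous of degree two. It depends only on the $\cT$-component of $Y$, and
\[
|\kappa(Y)-\kappa(Y')|\lesssim(\|Y\|+\|Y'\|)\,\|Y-Y'\|.
\]
The mapping $\Phi$ is nonexpansive and positively homogeneous. It is the formula for $\Pi_K'(\bar X;\cdot)$ that results from \cite{BCS}, a fact we recover below. Put
\[
\xi=\ip{\bar S}{Z_\beta}\ge0,\qquad\eta=\eps^2(\eps+\|\theta\|).
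\]
By Proposition~\ref{prop:dual}, $\eta\lesssim\eps^{2+2p}$ for every admissible $p$.

\begin{proposition}\label{prop:energy}
We have $\xi+\|D-\Phi(H)\|^2\lesssim\eps\rho+\eta$. In particular, $\Phi=\Pi_K'(\bar X;\cdot)$.
\end{proposition}
\begin{proof}
Since $H-D=\bar S+\cB^*\theta-S$ and $\ip SZ=0$,
\begin{equation}\label{eq:VI}
\ip{H-D}{Z'-Z}\le\ip{\bar S}{Z'-Z}+O(\eta)\qquad\text{if }Z'\succeq0\text{ and }\cB Z'-c=O(\eps^2).
\end{equation}

Let $C'\in\cL$ satisfy $\|C'-C\|=\rho$. Since $C'$ is orthogonal to $\rge\cB^*\cap\cT^\perp$, we have $\cB C'\in\cB\cT$. By \eqref{eq:split}, $\cB(G+C')=O(\rho+\eps^2)$. Hence there is $G'\in\cT$ such that
\[
G'+C'\in\cC,\qquad\|G'-G\|\lesssim\rho+\eps^2.
\]
Take $Z'=\Psi(G')+C'$ in \eqref{eq:VI}. The left-hand side is $O(\eps\rho+\eps^3)$. By \eqref{eq:Psi}, $\ip{\bar S}{Z'-Z}=-\xi+O(\eps\rho+\eps^3)$. This proves the bound on $\xi$.

Next write $\Phi(H)=D^*=G^*+C^*$ with $G^*\in\cT$ and $C^*\in\cL$. For every $T\in\Sigma$,
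\[
\ip{\bar S}{Z}=\ip TZ\ge\ip T{\Psi(G)},
\]
so $\ip{\bar S}Z\ge\kappa(G)-O(\eps^3)$. Taking $Z'=\Psi(G^*)+C^*$ in \eqref{eq:VI} now gives
\[
\ip{H-D}{D^*-D}\le\kappa(G^*)-\kappa(G)+O(\eta).
\]
The optimality condition for \eqref{eq:Phi}, tested with $G'+C'=D+O(\rho+\eps^2)$, gives
\[
\ip{H-D^*}{D-D^*}\le\kappa(G)-\kappa(G^*)+O(\eps\rho+\eps^3).
\]
Adding the two inequalities proves the bound on $\|D-D^*\|^2$. Finally, $\eps\rho+\eta=o(\eps^2)$ by Propositions~\ref{prop:dual} and~\ref{prop:gap}, so $\Phi$ is the directional derivative.
\end{proof}

\subsection{Discussion of the chain case}

At a chain point, the bound on $\rho$ is too weak for our purpose. We use the following dichotomy instead.

\begin{proposition}\label{prop:chain}
Let $\bar X$ be a chain point, and write $P=P_{k+1}$ and $p=p_k$. Then $\Sigma=\{\bar S\}$, $\cB\cT=\{0\}$, $\cL=P\Sn_+P$ and $\cC=\cT+\cL$. Moreover, for each $(\eps,H,w)$ at least one of the following holds.
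\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\xi\lesssim\eps^{2+2p}$.
\item Every unit vector $v\in\rge Z_\beta$ satisfies
\[
\ip v{\bar Sv}\lesssim\eps^{1+p},\qquad\|v-Pv\|\lesssim\eps^p,\qquad\|PSPv\|\lesssim\eps^{1+p}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The matrices $M_0,\dots,M_k$ form a basis of $\cD$. As $\dim\cD=k+1$, we have $\rge\cB^*\subseteq\cD\subseteq\cT^\perp$, and no slack lies in $\rge\cB^*$. By construction, $P_lM_lP_l$ is positive definite on $\rge P_l$, and
\begin{equation}\label{eq:zeros}
P_lM_iP_m=0\qquad\text{if }i\le\min\{l,m\},\text{ unless }i=l=m.
\end{equation}
This gives the formulas for $\cB\cT$, $\cL$ and $\cC$.

Suppose that $M=\sum_ia_iM_i\succeq0$. Then $PMP=0$ forces $MP=0$. The equations $P_lMP=0$ for $l=k-1,\dots,0$, together with \eqref{eq:chain}, give $a_k=\dots=a_1=0$. Thus all slacks are multiples of $M_0$. Their differences lie in $\rge\cB^*$, so the slack is unique. We normalize $M_0=\bar S$.

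Write $N=\sum_{i=0}^ku_iM_i$, and define
\[
\delta_l=\eps+\sum_{i=l}^k|u_i|\quad(0\le l\le k+1),\qquad r_l=\frac{\delta_{l+1}^2}{\eps\,\delta_l}\quad(0\le l\le k).
\]
Here $\delta_{k+1}=\eps$, and $\delta_0\asymp1$ because $N\to\bar S$ as $\eps\to0$.

\textbf{Step 1: $r_l\lesssim1$.} By \eqref{eq:zeros} and $S=N+O(\eps)$, we have $\|P_lSP_l\|\lesssim\delta_l$ and $\|PSP\|\lesssim\eps$. As $S\succeq0$, it follows that $\|P_lNP\|\lesssim\sqrt{\eps\delta_l}$. For $l<k$,
\begin{equation}\label{eq:link}
P_lNP=u_{l+1}P_lM_{l+1}P+O(\delta_{l+2}).
\end{equation}
Hence \eqref{eq:chain} gives $\delta_{l+1}\lesssim\sqrt{\eps\delta_l}+\delta_{l+2}$. Downward induction, starting from $\delta_{k+1}\le\sqrt{\eps\delta_k}$, yields
\begin{equation}\label{eq:delta}
\delta_{l+1}^2\lesssim\eps\delta_l,\qquad\text{and therefore}\qquad\delta_l\lesssim\eps^{1-2^{-l}}\qquad(0\le l\le k).
\end{equation}

\textbf{Step 2: vectors in $\ker S$.} From $P_lSP_l\succeq0$ we get $u_l\ge-O(\delta_{l+1})$, that is, $u_l=\delta_l+O(\delta_{l+1})$. With \eqref{eq:zeros}, this gives
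\begin{equation}\label{eq:blocks}
P_lNP_l=\delta_lP_lM_lP_l+O(\delta_{l+1}),\qquad P_lNP_m=O(\delta_{l+1})\qquad(l<m\le k+1).
\end{equation}
Let $v\in\ker S$ be a unit vector, so that $Nv=Ev=O(\eps)$. Block row $l$ of this equation gives
\[
\delta_l\|P_lv\|\lesssim\delta_{l+1}+\sum_{m<l}\delta_{m+1}\|P_mv\|.
\]
By induction on $l$ and \eqref{eq:delta}, each term of the sum is $O(\eps)$, and
\begin{equation}\label{eq:kernel}
\|P_lv\|\lesssim\delta_{l+1}/\delta_l\qquad(0\le l\le k).
\end{equation}
For $l<k$, the same block row and \eqref{eq:link} give the finer relation
\begin{equation}\label{eq:row}
\delta_lP_lM_lP_lv+u_{l+1}P_lM_{l+1}Pv=O\big(\delta_{l+2}+\delta_{l+1}\|(\bar Q-P)v\|\big).
\end{equation}

\textbf{Step 3: a bound on $\xi$.} Put
\[
\pi_l=\tr(P_l\widehat C),\qquad e_l=\delta_l\pi_l,\qquad\chi_l=\tr(P_lM_{l+1}P\widehat C),
\]
the last for $l<k$. The matrix $Z_\beta/\eps$ is a combination of matrices $v_iv_i^\top$ with $v_i\in\ker S$ and weights $z_i/\eps\in(0,1]$. Take the inner product of \eqref{eq:row} with $P_lv$, and sum over $v=v_i$ with these weights. The Cauchy--Schwarz inequality gives
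\[
e_l\lesssim\delta_{l+1}|\chi_l|+\delta_{l+2}\sqrt{\sigma_l}+\delta_{l+1}\sqrt{\pi_l\sigma_k}.
\]
On the other hand, expanding $\ip{M_{l+1}}{\widehat C}=O(\eps)$ into blocks gives
\[
|\chi_l|\lesssim\eps+\pi_{l+1}+\sqrt{\sigma_{l-1}}+\sqrt{\pi_l\sigma_k}.
\]
Let $\zeta=\eps^{1+2^{-k}}$. By Proposition~\ref{prop:gap} and \eqref{eq:delta},
\[
\delta_{l+1}\eps\lesssim\zeta,\qquad\delta_{l+1}\sqrt{\pi_l\sigma_k}\lesssim\sqrt{e_l\zeta},\qquad\delta_{m+2}\sqrt{\sigma_m}\lesssim\zeta\quad(0\le m<k).
\]
In the last estimate, the left-hand side is $O(\eps^{1+2^{-m-2}})$ for $m\le k-2$, while for $m=k-1$ we use $\delta_{k+1}=\eps$. Altogether $e_l\lesssim e_{l+1}+\zeta+\sqrt{e_l\zeta}$, and so $e_l\lesssim e_{l+1}+\zeta$ for $l<k$. By \eqref{eq:kernel}, $e_l\lesssim\eps r_l$ for all $l\le k$. Therefore
\begin{equation}\label{eq:xi}
\xi\lesssim\eps e_0\lesssim\eps^2\Big(\min_{0\le l\le k}r_l+\eps^{2^{-k}}\Big).
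\end{equation}

\textbf{Step 4: the product identity.} If some $r_l\le\eps^{2p}$, then \eqref{eq:xi} gives (i). Suppose instead that $r_l>\eps^{2p}$ for all $l$. Since $r_l=(\delta_{l+1}/\eps)^2/(\delta_l/\eps)$, the following product telescopes:
\[
\prod_{l=0}^kr_l^{2^l}=\frac{\eps}{\delta_0}\asymp\eps.
\]
The definition of $p_k$ says that $1-2p(2^{k+1}-1)=-p$. Hence, for each $l$,
\[
r_l^{2^l}\lesssim\eps^{1-2p(2^{k+1}-1-2^l)}=\eps^{(2^{l+1}-1)p},\qquad\text{and so}\qquad r_l\lesssim\eps^p.
\]
Let $v\in\rge Z_\beta\subseteq\ker S$ be a unit vector. By \eqref{eq:kernel}, $\ip v{\bar Sv}\lesssim\|P_0v\|^2\lesssim\eps r_0$ and $\|P_lv\|\lesssim r_l$. With \eqref{eq:Pv}, these are the first two bounds in (ii). For the third, write
\[
PSPv=-PS\bar Pv-\sum_{l\le k}PSP_lv.
\]
The first term is $O(\eps^2)$, because $S\bar P=-E\bar P$ and $\bar Pv=O(\eps)$. The term with index $l$ is $O(\eps r_l)$, by \eqref{eq:blocks} and \eqref{eq:kernel}.
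\end{proof}

\subsection{The order of the expansion}

\begin{theorem}\label{thm:expansion}
For every $\bar X\in\Sn$ and every $p$ admissible at $\bar X$, in particular for $p=1/(2^{k+2}-3)$,
\[
\Pi_K(\bar X+H)=\Pi_K(\bar X)+\Pi_K'(\bar X;H)+O(\|H\|^{1+p})\qquad\text{as }H\to0.
\]
The same expansion holds for $\Prox_{\lambda q_{\cB,c}}$ with $p=1/(2^{k+2}-3)$.
\end{theorem}
\begin{proof}
Take $\eps=\|H\|$ and put $g(H)=\|D-\Phi(H)\|$. Propositions~\ref{prop:dual}--\ref{prop:energy} prove the claim unless $\bar X$ is a chain point and $p\le p_k$. In that case we may take $p=p_k$. We show that
\begin{equation}\label{eq:halving}
g(H)\le2g(H/2)+O(\eps^{1+p})
\end{equation}
in both alternatives of Proposition~\ref{prop:chain}.

\textbf{Alternative (i).} Let $D'$, $G'$, $Z_\beta'$ and $\xi'$ be the quantities attached to $H/2$, with the same $\eps$. The slack $\bar S$ is the same for $H$ and $H/2$. Use \eqref{eq:VI} for $H$ with the test matrix $\Psi(2G')+2Z_\beta'$, and for $H/2$ with the test matrix $\Psi(G/2)+Z_\beta/2$. These matrices equal $\bar Z+2D'$ and $\bar Z+D/2$ up to $O(\eps^2)$. We obtain
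\begin{align*}
\ip{H-D}{2D'-D}&\le4\kappa(G')+2\xi'-\kappa(G)-\xi+O(\eps^{2+2p}),\\
\ip{H/2-D'}{D/2-D'}&\le\tfrac14\kappa(G)+\tfrac12\xi-\kappa(G')-\xi'+O(\eps^{2+2p}).
\end{align*}
The first inequality plus four times the second reads
\[
\|D-2D'\|^2\le\xi-2\xi'+O(\eps^{2+2p})\lesssim\eps^{2+2p}.
\]
Since $\Phi(H)=2\Phi(H/2)$, this gives \eqref{eq:halving}.

\textbf{Alternative (ii).} At a chain point, problem \eqref{eq:Phi} separates. We have $\Phi(H)=G^*+\Pi_+(PHP)$, where $G^*$ minimizes $\frac12\|\cdot-H\|^2+\kappa(\cdot)$ over $\cT$. The optimality of $G^*$, and \eqref{eq:VI} with the test matrix $\Psi(G^*)+Z_\beta$, give
\begin{align*}
\ip{H-G^*}{G-G^*}&\le\kappa(G)-\kappa(G^*),\\
\ip{H-G}{G^*-G}&\le\kappa(G^*)-\kappa(G)+O(\eta).
\end{align*}
Hence $\|G-G^*\|\lesssim\eps^{1+p}$.

Since $PNP=0$ and $P\bar Z=0$, we have $PHP=PZP-PSP$. Let $Q$ project onto $\ker Z_\beta$. By (ii) and \eqref{eq:split},
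\[
PZP=Z_\beta+O(\eps^{1+p}),\qquad PSP=QPSPQ+O(\eps^{1+p}).
\]
The matrices $Z_\beta$ and $QPSPQ$ are positive semidefinite, and their product is zero. As $\Pi_+$ is nonexpansive, $\Pi_+(PHP)=Z_\beta+O(\eps^{1+p})$. Thus $g(H)\lesssim\eps^{1+p}$, and \eqref{eq:halving} holds again.

Iterating \eqref{eq:halving} gives
\[
g(H)\le2^jg(2^{-j}H)+O(\eps^{1+p})\sum_{i<j}2^{-ip}.
\]
The first term tends to zero as $j\to\infty$, by Proposition~\ref{prop:energy}. This proves the claim for $\Pi_K$. The last assertion follows from Proposition~\ref{prop:reduction}(a).
\end{proof}

The theorem carries over to strongly convex semidefinite programs.

\begin{corollary}
Let $\varphi:\Sn\to\R$ be strongly convex with a locally Lipschitz Hessian, and let $Z(U)$ minimize $\varphi(Z)-\ip UZ$ over $K$. Then, for every $U$,
\[
Z(U+H)=Z(U)+Z'(U;H)+O(\|H\|^{1+p_k}).
\]
\end{corollary}
\begin{proof}
The mapping $Z(\cdot)$ is Lipschitz and satisfies $Z=\Pi_K(Z-t\nabla\varphi(Z)+tU)$ for every $t>0$. Choose $t$ so that $\mathcal R=I-t\nabla^2\varphi(Z(U))$ is a contraction. By Theorem~\ref{thm:expansion}, the increment $\Delta=Z(U+H)-Z(U)$ satisfies
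\[
\Delta=\Phi(\mathcal R\Delta+tH)+O(\|H\|^{1+p_k}),
\]
where $\Phi$ is a directional derivative of $\Pi_K$. Hence $\Delta$ lies within $O(\|H\|^{1+p_k})$ of the fixed point of the contraction $Y\mapsto\Phi(\mathcal RY+tH)$. That fixed point is positively homogeneous in $H$, so it equals $Z'(U;H)$.
\end{proof}

\section{A damped generalized Jacobian}\label{sec:jac}

The directional derivative is nonlinear and depends on $\bar X$, so Newton's method cannot use it. We now construct a linear operator of the same order of accuracy from data at $X$.

Given $X$ and $\eps>0$, take any solution of \eqref{eq:kkt}, a common eigenbasis $V=[v_1,\dots,v_n]$ of $Z$ and $S$, and the index sets \eqref{eq:index}. Put $\omega_i=\min\{1,z_i/\eps^{1+p}\}$ and
\[
\Omega_{ij}=\Omega_{ji}=\begin{cases}z_i/(z_i+s_j)&\text{if }i\in\alpha,\\[2pt]\omega_i\omega_j&\text{if }i,j\in\beta.\end{cases}
\]
With $\circ$ denoting the entrywise product, define
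\begin{equation}\label{eq:J}
\cU Y=V\big(\Omega\circ(V^\top YV)\big)V^\top,\qquad
\cJ_\eps(X)=\cU-\cU\cB^*\big(\cB\,\cU\cB^*+\eps^{2-2p}I\big)^{-1}\cB\,\cU.
\end{equation}
Both operators are self-adjoint, and $0\preceq\cJ_\eps(X)\preceq\cU\preceq I$.

The Schur complement in \eqref{eq:J} is the one used for polyhedral sets in \cite{HS,LST,LLT}, with two changes. The shift $\eps^{2-2p}I$ follows the idea of stabilized SQP \cite{Wright}. The separate treatment of small eigenvalues is related to the correction step in \cite{FDL24}.

\begin{theorem}\label{thm:damped}
Let $p$ be admissible at $\bar X$, for instance $p=p_k$. There are $L,\eps_0>0$ such that
\[
\|\Pi_K(X)-\Pi_K(\bar X)-\cJ_\eps(X)(X-\bar X)\|\le L\eps^{1+p}
\]
whenever $0<\eps\le\eps_0$ and $\|X-\bar X\|\le\eps$, for every choice of multiplier and eigenbasis.
\end{theorem}
\begin{proof}
All matrix entries refer to the basis $V$. We first show that
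\begin{equation}\label{eq:weighted}
\sum_{i,j\in\beta}\omega_i\omega_j\bar S_{ij}^2\le\Big(\sum_{i\in\beta}\omega_i\bar S_{ii}\Big)^2\lesssim\eps^{2+2p}.
\end{equation}
The first inequality holds because $\bar S\succeq0$. For the second, note that $\sum_{i\in\beta}\omega_i\bar S_{ii}\le\xi/\eps^{1+p}$. Propositions~\ref{prop:dual}--\ref{prop:chain} give $\xi\lesssim\eps^{2+2p}$, except when $p\le p_k$ and alternative (ii) of Proposition~\ref{prop:chain} holds. In that case $\bar S_{ii}\lesssim\eps^{1+p}$ for every $i\in\beta$ with $\omega_i>0$. This proves \eqref{eq:weighted}.

Next consider
\[
R=D-\cU(H-\cB^*\theta)=(I-\cU)D+\cU(S-\bar S).
\]
From $ZS=\bar Z\bar S=0$ we get $DS+Z(S-\bar S)=D(S-\bar S)$. Hence, for $i\in\alpha$ and every $j$,
\[
R_{ij}=\frac{s_jD_{ij}+z_i(S-\bar S)_{ij}}{z_i+s_j}=\Omega_{ij}\,\frac{[D(S-\bar S)]_{ij}}{z_i}=\Omega_{ij}\,O(\eps^{1+2p}).
\]
Here we used $\|S-\bar S\|\lesssim\eps+\|\theta\|\lesssim\eps^{2p}$. For $i,j\in\beta$ we have $\Omega_{ij}S_{ij}=0$, and so
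\[
R_{ij}=-(1-\Omega_{ij})\bar Z_{ij}+(1-\Omega_{ij})Z_{ij}-\Omega_{ij}\bar S_{ij}.
\]
The first term is $O(\eps^2)$ by \eqref{eq:Pv}. The second vanishes unless $i=j$ and $0<\omega_i<1$. In that case it equals $\Omega_{ii}t_i$, where $\Omega_{ii}t_i^2\le z_i^2/\omega_i^2=\eps^{2+2p}$. The third is controlled by \eqref{eq:weighted}. We conclude that
\[
R=R_1+\cU R_2,\qquad\|R_1\|\lesssim\eps^2,\qquad\ip{R_2}{\cU R_2}\lesssim\eps^{2+2p}.
\]

Write $\cJ=\cJ_\eps(X)$ and $\cK=\cU\cB^*(\cB\,\cU\cB^*+\eps^{2-2p}I)^{-1}$. Then
\[
\cJ=(I-\cK\cB)\,\cU,\qquad\cJ\cB^*=\eps^{2-2p}\cK,\qquad\|\cK\|\le\eps^{p-1},
\]
where the last bound follows from a singular value decomposition of $\cU^{1/2}\cB^*$. Since $\cB D=0$,
\[
D-\cJ H=(I-\cK\cB)R-\eps^{2-2p}\cK\theta=(I-\cK\cB)R_1+\cJ R_2-\eps^{2-2p}\cK\theta.
\]
The first term is $O(\eps^{1+p})$. So is the second, because $\cJ^2\preceq\cJ\preceq\cU$. So is the third, by Proposition~\ref{prop:dual}.
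\end{proof}

For $\Prox_{\lambda q_{\cB,c}}$, the corresponding operator is $\cW^*\cJ_\eps(\cW X-\lambda I)\cW$, with $\cJ_\eps$ formed for $\widetilde K$. By Proposition~\ref{prop:reduction}(a), it satisfies the same estimate when $\sqrt2\,\|X-\bar X\|\le\eps$.

\section{Double-loop algorithm for affine-constrained low-rank optimization}\label{sec:alg}

\subsection{Outer loop: proximal point subproblems}

Assume that $\cA\ne0$ and that the Hessian of $f$ is locally Lipschitz with $0\preceq\nabla^2f\preceq L_fI$. This covers the least squares and logistic losses. The outer loop of \cite{LLT} adds the term
\[
\frac1{2\gamma}\|Z-Z^0\|^2+\frac\tau{2\gamma}\|\cA Z-\cA Z^0\|^2
\]
to \eqref{eq:problem}, where $Z^0$ is the current iterate and $\gamma,\tau>0$. As derived there, the dual of this subproblem amounts to minimizing a convex function $\psi$ with
\[
\nabla\psi(y)=\Prox_{\gamma f/\tau}\big(\cA Z^0+\tfrac\gamma\tau y\big)-\cA\Prox_{\gamma\lambda q_{\cB,c}}(Z^0-\gamma\cA^*y).
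\]
By Proposition~\ref{prop:reduction}(a), after replacing $\cA$ by $\cA\cW^*$ this takes the form
\begin{equation}\label{eq:psi}
\nabla\psi(y)=\nabla h(y)-\cA\,\Pi_K(X(y)),\qquad X(y)=X^0-\gamma\cA^*y.
\end{equation}
Here $\nabla^2h$ is locally Lipschitz, and $\nu I\preceq\nabla^2h\preceq(\gamma/\tau)I$ with $\nu=(\tau/\gamma+L_f)^{-1}$. Minimizing $f(\cA Z)$ over a slice $K$ leads to \eqref{eq:psi} directly.

\subsection{Inner loop: Newton method with the damped Jacobian}

Strong convexity of $\psi$ turns the norm of the gradient into the estimate $\eps$ that Theorem~\ref{thm:damped} requires.

\begin{algorithm}[ht]
\caption{Newton method for \eqref{eq:psi}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $y^0$, and $p\in(0,1/2]$ with default value $p_k$.
\FOR{$j=0,1,\dots$}
\STATE Compute $g^j=\nabla\psi(y^j)$, and stop if $g^j=0$. Put $\eps_j=\gamma\|\cA\|\,\|g^j\|/\nu$.
\STATE Solve $\big(\nabla^2h(y^j)+\gamma\cA\,\cJ_{\eps_j}(X(y^j))\,\cA^*\big)d^j=-g^j$.
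\STATE Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\psi(y^j+td^j)\le\psi(y^j)+\frac t4\ip{g^j}{d^j}$.
\STATE Put $y^{j+1}=y^j+td^j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ssn}
From any starting point, Algorithm~\ref{alg} stops at or converges to the minimizer $\bar y$ of $\psi$. If $p$ is admissible at $X(\bar y)$, then eventually $t=1$ and
\[
\|y^{j+1}-\bar y\|=O(\|y^j-\bar y\|^{1+p}).
\]
Thus the choice $p=p_k$ always gives Q-order $1+p_k$, and the choice $p=1/2$ gives Q-order $3/2$ under strict complementarity.
\end{theorem}
\begin{proof}
The function $\psi$ is $\nu$-strongly convex with a Lipschitz gradient. The eigenvalues of the Newton matrices lie in $[\nu,\gamma/\tau+\gamma\|\cA\|^2]$. Each step therefore decreases $\psi$ by at least a fixed multiple of $\|g^j\|^2$, and $y^j\to\bar y$.

Put $e=y^j-\bar y$. Since $\nu\|e\|\le\|g^j\|\lesssim\|e\|$, we have $\|X(y^j)-X(\bar y)\|\le\eps_j\lesssim\|e\|$. By Theorem~\ref{thm:damped}, the Newton matrix maps $e$ to $g^j+O(\|e\|^{1+p})$. Hence $\|e+d^j\|\lesssim\|e\|^{1+p}$.

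By Theorem~\ref{thm:expansion}, $\nabla\psi(\bar y+se)=sg^j+o(\|e\|)$ uniformly for $s\in[0,1]$. Integration gives $\psi(y^j)-\psi(\bar y)=\frac12\ip{g^j}e+o(\|e\|^2)$. Also $\psi(y^j+d^j)-\psi(\bar y)=o(\|e\|^2)$. Consequently,
\[
\psi(y^j+d^j)-\psi(y^j)-\tfrac14\ip{g^j}{d^j}=-\tfrac14\ip{g^j}e+o(\|e\|^2).
\]
Since $\ip{g^j}e\ge\nu\|e\|^2$, the unit step is accepted for all large $j$.
\end{proof}

\subsection{Implementation details}

Let $r=\rank Z$. We have $\Omega_{ij}=0$ whenever $z_i=z_j=0$, so one application of $\cU$ costs $O(n^2r)$ operations. The second term in \eqref{eq:J} has rank at most $k$. Setting it up takes $k$ applications of $\cU$ and one $k\times k$ Cholesky factorization. The eigendecomposition is the one already computed for $\Pi_K(X)$. The damping therefore preserves the low-rank structure of the usual Newton system.

\section{Extremal examples}\label{sec:examples}

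\subsection{Sharpness of the exponent}

The first example uses repeated squaring, as do those of \cite{Sturm,CMS}. Its first link is attached to a separate eigenvalue of size $\eps^{1+p_k}$. This places it on the boundary between the two alternatives of Proposition~\ref{prop:chain}.

\begin{theorem}\label{thm:sharp}
For all $k\ge1$ and $n\ge k+3$, there are a strictly feasible slice $K\subseteq\Sn_+$ with $k$ constraints and a point $\bar X$ at which \eqref{eq:expansion} fails for every $p>p_k$.
\end{theorem}
\begin{proof}
Take orthonormal vectors $b_0,b,e_0,\dots,e_k$, and put $b_j=b$ for $j\ge1$. Let
\[
M_j=e_je_j^\top-b_{j-1}e_{j-1}^\top-e_{j-1}b_{j-1}^\top,\qquad K=\{Z\succeq0\mid\ip{M_j}Z=0,\ j=1,\dots,k\}.
\]
For a strictly feasible point, take $e_j^\top Ze_j=2$ and $b_j^\top Ze_j=1$, make the remaining diagonal entries large, and set all other entries to zero.

Let $\bar X=-e_0e_0^\top$, so that $\bar Z=0$. By \eqref{eq:Phi}, $\Pi_K'(\bar X;\cdot)$ is the projection onto $\cC=\{Z\in K\mid Ze_0=0\}$. The constraints successively force $Ze_j=0$ on this cone, so
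\[
\cC=\{Z\succeq0\mid Ze_0=\dots=Ze_k=0\}.
\]

For small $t>0$, put
\[
\eps=t^{2^{k+2}-3},\qquad a_0=t^{2^{k+1}-1},\qquad a_j=2t^{2^{k+1-j}}\quad(1\le j\le k).
\]
Then $a_0^2=\eps t$, $\eps a_1^2=4a_0^3$, and $a_j^2=2a_{j-1}$ for $j\ge2$. Define $w_0=1$ and $w_{j+1}=w_ja_j$. For $1\le j\le k+1$ this gives $w_j=2^{j-1}\eps\,t^{2-2^{k+2-j}}$. In particular, $w_{k+1}=2^k\eps$, and $w_ja_j^2=2^{j+1}\eps t^2$ for $1\le j\le k$.

With $x=b_0+a_0e_0$ and $y=b+\sum_{j=1}^ka_je_j$, let
\[
Z=a_0^2\,xx^\top+\frac\eps2\,yy^\top,\qquad S=\sum_{j=0}^kw_j(e_j-a_jb_j)(e_j-a_jb_j)^\top.
\]
Then $Z\in K$, $S\succeq0$ and $ZS=0$. By \eqref{eq:kkt}, $Z=\Pi_K(X)$ for $X=Z-S+\sum_{j=1}^kw_jM_j$. Expanding $S$, we find that $H=X-\bar X$ is given by
\[
H=Z-a_0^2\,b_0b_0^\top-\Big(\sum_{j=1}^kw_ja_j^2\Big)bb^\top+2^k\eps\,(be_k^\top+e_kb^\top).
\]
Thus $\|H\|\asymp\eps$. The compression of $H$ to $\{e_0,\dots,e_k\}^\perp$ is a multiple of $bb^\top$, so $b_0^\top\Pi_K'(\bar X;H)b_0=0$. But $b_0^\top Zb_0=\eps t=\eps^{1+p_k}$.
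\end{proof}

Taking $k=n-3$, we see that for $n\ge4$ the best exponent in \eqref{eq:expansion} valid for all slices of $\Sn_+$ lies between $2^{-n}$ and $1/(2^{n-1}-3)$.

\subsection{Failure of the B-subdifferential}

With two constraints, Theorems~\ref{thm:expansion} and~\ref{thm:damped} give the exponent $1/13$ in every dimension. The true Jacobian can be far less accurate.

\begin{theorem}\label{thm:two}
For every $n\ge5$, there are a strictly feasible slice $K\subseteq\Sn_+$ with two constraints and points $X_t\to\bar X$, with $X_t\ne\bar X$, such that $\Pi_K$ is smooth near each $X_t$ and
\[
\|\Pi_K(X_t)-\Pi_K(\bar X)-\Pi_K'(X_t)(X_t-\bar X)\|\gtrsim\|X_t-\bar X\|^{1+1/(n-2)}.
\]
\end{theorem}
\begin{proof}
Let $m=n-2$. Index the matrices $A_1,A_2\in\mathbb S^m$ by $0,\dots,m-1$. Let $A_1$ have ones where $i+j=m$, let $A_2$ have ones where $i+j=m-1$, and let all other entries be zero. On $\R^2\oplus\R^m$, put
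\[
M_1=\operatorname{Diag}(0,1)\oplus A_1,\qquad M_2=0\oplus A_2,\qquad K=\{Z\succeq0\mid\ip{M_1}Z=\ip{M_2}Z=0\}.
\]
Suppose that $w_1A_1+w_2A_2\succeq0$. Its $(0,0)$ entry is zero, which forces $w_2=0$. Its $(1,1)$ entry is then zero, which forces $w_1=0$. By separation, $K$ is strictly feasible.

For small $t>0$, put $\eps=t^m$, $x=(1,\eps)^\top$ and $u=(1,t,\dots,t^{m-2},-\frac{m-2}2t^{m-1})^\top$. Direct calculation gives
\[
u^\top A_1u=-t^m,\qquad u^\top A_2u=0,\qquad\|(A_1-tA_2)u\|\lesssim t^{m-1}.
\]
Hence $Z=xx^\top\oplus\eps uu^\top$ lies in $K$. Let $Q$ project onto $\ker Z$, and let $e$ be the first coordinate vector of $\R^n$. Put $\bar X=ee^\top\in K$ and $X_t=Z-\eps Q$. Then $\Pi_K(X_t)=Z$ with multiplier zero, and $\|X_t-\bar X\|\asymp\eps$.

The matrix $X_t$ is nonsingular, so $\Pi_+$ is smooth near it. The derivative $\Pi_+'(X_t)$ is positive semidefinite, with kernel $\{Y\mid YZ=0\}$ and range $\{Y\mid QYQ=0\}$. Since $M_1Z$ and $M_2Z$ are linearly independent, $\cB\,\Pi_+'(X_t)\cB^*$ is nonsingular. By the implicit function theorem, $\Pi_K$ is smooth near $X_t$, and every $Y$ in the range of $\Pi_K'(X_t)$ satisfies $\cB Y=0$ and $QYQ=0$.

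That range is therefore orthogonal to $W=M-QMQ$, where $M=M_1-tM_2$. We have
\[
\|W\|\le2\|M(I-Q)\|\lesssim t^{m-1},\qquad\ip W{Z-\bar X}=(Qe)^\top M(Qe)=\frac{\eps^2}{(1+\eps^2)^2}.
\]
The distance from $Z-\bar X$ to the range of $\Pi_K'(X_t)$ is thus at least a constant times $\eps^2/t^{m-1}=\eps^{1+1/m}$.
\end{proof}

\begin{remark}
At the points $X_t$, the B-subdifferential and the Clarke Jacobian are singletons, so no selection rule avoids the loss. Both examples have $c=0$ and can be scaled so that all nearby slacks satisfy $S\prec2\lambda I$. By Proposition~\ref{prop:reduction}(b), Theorems~\ref{thm:sharp} and~\ref{thm:two} then hold for the affine-constrained nuclear norm on $\R^{n\times n}$ as well. Smoothness in the second example persists because $X_t+\lambda I$ has no singular value equal to $\lambda$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under $k$ affine constraints, the nuclear norm proximal mapping and the semidefinite projection have first-order expansions whose exact worst-case order is $1+1/(2^{k+2}-3)$. Their B-subdifferentials admit no order that depends on $k$ alone once $k\ge2$. The damped Jacobian \eqref{eq:J} recovers the order of the expansion, and so extends the method of \cite{LLT} to degenerate matrix problems with an explicit superlinear rate.

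Only the exponents are dimension-free: the constants and neighborhoods depend on the data, and the proximal mapping is assumed to be evaluated exactly. The sharpness statement concerns the expansion, and does not exclude faster algorithms that use other information.

\end{document}
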